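# Arbitrary population dynamics despite accurately learned values in mean-field stigmergic learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chemotactic cells that degrade and produce a shared cue can be viewed as a population learning an optimal value function. We ask what such learning guarantees about where the population goes. We study the mean-field lin-lin model of Kato and Kobayashi, with a fixed reward and a rapidly equilibrating cue. Given any smooth flow on the simplex with a trapping region, we construct an environment of maximum degree four in which the population fractions at the targets follow that flow. They do so to any prescribed accuracy, in every successive time window, from an open set of initial states. Meanwhile, the error of the learned values stays arbitrarily small, both in population mean square and relative to their range. The population can thus circulate forever, or gather at a target that it correctly rates as inferior. These examples need only a relative cue diffusion of at most $e^{-(1-\epsilon)\Lambda}$, where $\Lambda$ is the scaled reward contrast. In the limit of vanishing time step this exponent is sharp: on any fixed graph, small diffusion below $e^{-(1+\epsilon)\Lambda}$ forces global convergence.

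## I. Introduction

Many cell populations navigate by reshaping the attractant that they follow. Kato and Kobayashi [1] gave this behavior a normative interpretation. The cue stores an estimate of an optimal value function, degradation and production implement temporal-difference learning, and chemotaxis implements the corresponding policy. Cue diffusion enters as a perturbation of the learning rule. For linear sensing, they stated that the mean-field dynamics converges when the agents are slow and remain dispersed, and they expected the dispersal assumption to be removable.

Two questions determine how far this theory can be taken. The first is whether the dynamics settles at all. A sequel [2] shows that nearly stationary states are approximately optimal under weak diffusion, and numerically finds multiple equilibria for density-dependent rewards. Oscillations have been observed numerically in Keller-Segel models with population growth [3,4]. The model of [1], however, has neither growth nor a density-dependent reward, and its agents satisfy detailed balance at every instant.

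The second question is whether accurate values imply nearly optimal collective behavior. The learning rule is derived from a squared value error weighted by occupancy. Errors at rarely visited places contribute almost nothing to this cost, although the routes between targets may pass through those places.

We answer both questions negatively. In suitable environments, the distribution of the population among its targets follows an arbitrary prescribed flow while the value error stays small. In particular, the convergence theorem of [1] fails as stated. For vanishing time step, we also determine the exponential scale of diffusion at which such examples cease to exist.

Realization of arbitrary flows is known for competing species [5], parabolic equations [6,7], and replicator dynamics in matrix games [8], the last being the closest result on learning. Those constructions choose the nonlinearities or interaction coefficients. Here the local rules are fixed, and only an unweighted graph and a static reward are chosen. Our mechanism uses the idea of stochastic pumps, in which external periodic driving makes a reversible system imitate an irreversible one [9,10]. In our examples, the learning rule generates the driving itself.

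## II. Model

### A. Mean-field dynamics of the lin-lin coupling

The environment is a finite connected graph $(\mathcal S,\mathcal E)$ with degrees $d_s$, Laplacian $L$, and reward $r\ge0$. Fix a discount factor $\gamma\in(0,1)$ and an inverse control weight $\beta>0$. The intrinsic walk has $p(s|s)=1-h$ and $p(s'|s)=h/d_s$ for neighbors $s'\sim s$, where $h\in[0,1]$. The optimal cue $Z^*$, which is $\beta$ times the optimal value, is the fixed point of

$$\mathcal B[Z](s)=\beta r(s)+\log\sum_{s'}p(s'|s)e^{\gamma Z(s')}.$$

As in Appendix D of [1], the agent distribution $\mu$ and the cue $Z$ are driven by

$$
\begin{aligned}
\mathcal P[Z,\mu](s)&=\varepsilon^p\sum_{s'\sim s}\Big(\frac{\mu(s')}{d_{s'}}e^{\gamma(Z(s)-Z(s'))}-\frac{\mu(s)}{d_s}e^{\gamma(Z(s')-Z(s))}\Big),\\
\mathcal T[Z,\mu](s)&=\mu(s)\big(\mathcal B[Z]-Z\big)(s)-D'(LZ)(s).
\end{aligned}\tag{1}
$$

Here $\varepsilon^p>0$ is the motility, and $D'>0$ is the diffusion rate divided by the total learning rate of the population. The learning iteration is

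$$\mu_{t+1}=\mu_t+\rho_t\Delta t\,\mathcal P[Z_t,\mu_t],\qquad Z_{t+1}=Z_t+\alpha_t\Delta t\,\mathcal T[Z_t,\mu_t].\tag{2}$$

The fast-cue regime $\rho_t/\alpha_t\to0$ is described by

$$\dot\mu_t=\mathcal P[Z_t,\mu_t],\qquad \mathcal T[Z_t,\mu_t]=0.\tag{3}$$

In [1], the generator $\mathcal P$ is obtained by setting $h=\varepsilon^p\Delta t$ and letting $\Delta t\to0$. Thus $h=0$ is the limit of vanishing time step, in which $\mathcal T$ is the graph form of their Keller-Segel cue equation.

With $\operatorname{osc}=\max-\min$, we define the reward contrast

$$\Lambda=\frac{2\gamma\beta\operatorname{osc}r}{1-\gamma}.$$

### B. Characterization of the population behavior

Let $\Delta$ be the open simplex of probability vectors with $k\ge2$ entries. For target vertices $o_1,\dots,o_k$, the *allocation* $m(\mu)\in\Delta$ is $(\mu(o_i))_i$ normalized to sum to one.

A *prescribed flow* consists of a smooth, compactly supported vector field $X$ on $\Delta$ with flow $\Phi$, a time $T>0$, and a nonempty compact set $C_0$ with $\Phi_T(C_0)\subset\operatorname{int}C_0$. After rescaling and a cutoff, this covers every smooth flow in $\mathbb R^{k-1}$ on a compact trapping region.

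A system with state $x$ and allocation $m(x)$ **$\epsilon$-tracks** this flow if there are $T'>0$ and a compact set $C$ of states such that:

1. Every solution starting in $C$ lies in $\operatorname{int}C$ at time $T'$.
2. These solutions satisfy $|m(x(\tau T'/T))-\Phi_\tau(m(x(0)))|<\epsilon$ for $0\le\tau\le T$.
3. The Hausdorff distance between $m(C)$ and $C_0$ is less than $\epsilon$.

By the first condition, the second holds again in every window $[jT',(j+1)T']$.

## III. Results

### A. Arbitrary dynamics with accurately learned values

**Theorem 1.** *Fix $\gamma,\beta,h,\varepsilon^p$, a prescribed flow, an allocation $m^{\rm opt}\in\Delta$, and $\epsilon\in(0,1)$. There is a connected graph of maximum degree at most four, with targets $o_1,\dots,o_k$, such that for every sufficiently small $D'$ some reward $r\ge0$ has the following properties.*

*(i) Equation (3) $\epsilon$-tracks the prescribed flow.*

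*(ii) Along every solution starting in the tracking set $C$, at all times, the targets hold more than $1-\epsilon$ of the population, $|Z_t-Z^*|<\epsilon$ at each target, and*

$$\sum_s\mu_t(s)\big(Z_t(s)-Z^*(s)\big)^2<\epsilon,\qquad \|Z_t-Z^*\|_\infty<\epsilon\operatorname{osc}Z^*.$$

*(iii) The stationary distribution of agents following $Z^*$ has allocation within $\epsilon$ of $m^{\rm opt}$.*

*(iv) $D'\le e^{-(1-\epsilon)\Lambda}$.*

The flow and the optimal allocation are chosen independently. For example, take $m^{\rm opt}=(0.999,0.001)$ and a flow attracted to $(0.001,0.999)$. The population rates both targets correctly, yet more than 99% of it moves to the inferior target and remains there. With three targets, a limit cycle passing near the corners of $\Delta$ makes almost the entire population tour the targets forever. With four, one may prescribe the Lorenz flow.

The construction has three stages. A cue-producing vertex and a slower cue-degrading vertex form an oscillator. Its signal pumps agents between reservoirs, and networks of pumps and cue-controlled valves approximate every vector field (Appendix B). Finally, each such network is realized by a graph and a reward (Appendix C). The pumps and valves hold only an $O(D')$ fraction of the population, so they barely affect the mean squared error.

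### B. Consequence for the convergence analysis

Theorem 1 of [1] asserts that (2) converges under three hypotheses:

- The step sizes satisfy $\sum\rho_t=\sum\alpha_t=\infty$, $\sum(\rho_t^2+\alpha_t^2)<\infty$, and $\rho_t/\alpha_t\to0$.
- The solution of (3) satisfies $\delta\le\mu_t(s)\le1-D'\max_s d_s$ for some $\delta>0$.
- The motility $\varepsilon^p$ is below a positive bound depending on $\delta,D',\beta,\gamma,r$, and the graph.

**Corollary 1.** *For every $\gamma,\beta,h$, there are an environment, parameters, and an open set of initial states for which these hypotheses hold and (2) does not converge. This remains true if $h$ is tied to the motility by $h=\varepsilon^p\Delta t$.*

The gap is in Proposition 4 of [1], which infers global stability from a Lipschitz constant below one for the vector field. Reducing $\varepsilon^p$ lowers that constant, but it only rescales time in (3).

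### C. Sharpness of the diffusion threshold

**Theorem 2.** *Let $h=0$, and suppose that*

$$D'\Lambda e^{\Lambda}\le\frac{1-\gamma}{2^{|\mathcal S|+8}|\mathcal E|}.\tag{4}$$

*Then all positive solutions of (3) converge to the same equilibrium. Its cue differs from $Z^*$ by at most $2|\mathcal E|D'\Lambda e^\Lambda/(\gamma(1-\gamma))$.*

On a fixed graph, (4) follows from $D'\le e^{-(1+\epsilon)\Lambda}$ once $D'$ is small. Hence, for $h=0$, the factor $1-\epsilon$ in Theorem 1(iv) cannot be replaced by $1+\epsilon$. Theorem 2 is proved in Appendix D.

## IV. Summary and Discussion

In the mean-field lin-lin model, slow motility and a small population-weighted value error do not constrain the dynamics of the allocation. Since $1/D'$ is proportional to population size, a convergence guarantee valid for all graphs and rewards requires a population exponential in the reward contrast, at fixed diffusion and per-agent learning rates. For $h=0$, the two theorems identify the exponent.

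Our environments are designed and may be large and nonplanar. The examples concern an open set of initial states, and their time windows have length of order $1/D'$. The value error at rarely visited vertices is small only relative to the range of values. We have not treated finite-population noise or the log-exp coupling. For $h>0$, we do not know whether nonconvergence persists at still weaker diffusion.

## Appendix A: Preliminaries

### a. Rescaled equations and comparison principle

Rescale time so that $\varepsilon^p=1$. Put $U=2\gamma Z$, $n_s=\mu(s)/(D'd_s)$, and $\mathsf B[U]=2\gamma\mathcal B[U/(2\gamma)]$. Then $\sum_sd_sn_s=1/D'$, and (3) becomes

$$d_s\dot n_s=\sum_{s'\sim s}\big(n_{s'}e^{(U_s-U_{s'})/2}-n_se^{(U_{s'}-U_s)/2}\big),\tag{A1}$$

$$F_s(U):=(LU)_s+d_sn_s(U-\mathsf B[U])_s=0.\tag{A2}$$

**Lemma 1.** *For positive $n$, Eq. (A2) has a unique solution. It depends smoothly on $n$ and is a hyperbolic attracting equilibrium of $\dot U=-F(U)$. Moreover, $F(U)\le F(U')$ implies $U\le U'$.*

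*Proof.* The Jacobian of $\mathsf B$ is $\gamma$ times a stochastic matrix. Thus the Jacobian of $F$ is bounded, has nonpositive off-diagonal entries, and has row sums $(1-\gamma)d_sn_s>0$. For small $\tau>0$, the map $U\mapsto U-\tau F(U)$ is therefore a sup-norm contraction. Gershgorin's theorem and the implicit function theorem give stability and smoothness. If $U-U'$ has a maximum $c>0$ at $s$, then $F_s(U)\ge F_s(U'+c)>F_s(U')$. ∎

### b. Averaging with errors

We need a form of the standard averaging principle [11] for

$$\dot x=f_1(x,y)+e_1(t),\qquad \eta\dot y=f_2(x,y)+e_2(t),\tag{A3}$$

where $f_1,f_2$ are smooth. Assume that $y$ splits into blocks that evolve independently under the frozen system $\dot y=f_2(x,y)$. Assume that each block has a hyperbolic attracting equilibrium or periodic orbit, depending smoothly on $x$, and that $f_1$ is a sum of terms involving at most one block each. Let $\Gamma_x$ be the product of these orbits. The time average $\bar f(x)$ of $f_1$ is then the same along all frozen solutions in $\Gamma_x$, and is smooth in $x$.

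**Lemma 2.** *Suppose that $\dot x=\bar f(x)$ maps a compact set $C$ into its interior in time $T'$. For every $\epsilon'>0$ there are $\ell,\delta>0$ and a compact set $K$ with the following property. Let $0<\eta\le\delta$, and let a solution of (A3) start in*

$$C'=\{(x,y):x\in C,\ \operatorname{dist}(y,\Gamma_x)\le\ell\},$$

*with $|e_1|,|e_2|\le\delta$ as long as it remains in $K$. Then it stays in $\operatorname{int}K$ on $[0,T']$, ends in $\operatorname{int}C'$, and has $x(t)$ within $\epsilon'$ of the averaged solution. If all the orbits are equilibria, $\eta$ may depend on time.*

*Proof.* Let $K_1$ be a compact neighborhood of the averaged trajectories from $C$. By hyperbolicity and compactness, there are $M\ge1$ and $a>0$ such that, for $x\in K_1$ and small $\ell$, a frozen solution starting within $\ell$ of $\Gamma_x$ stays within $M\ell e^{-at}$ of a solution in $\Gamma_x$. Its average of $f_1$ over a time at least $\Theta$ is therefore $\bar f(x)+O(1/\Theta)$. Set $K=\{x\in K_1,\ \operatorname{dist}(y,\Gamma_x)\le2M\ell\}$.

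Fix a large $\Theta$, and divide $[0,T']$ into intervals of length between $\Theta$ and $2\Theta$ in the fast time $\int dt/\eta$. Consider an interval that starts with $\operatorname{dist}(y,\Gamma_x)\le\ell$. By Gronwall's inequality, the solution differs there from the frozen one by $o(1)$ as $\delta\to0$. So the distance stays below $2M\ell$ and ends below $\ell$, and the mean of $\dot x-\bar f(x)$ is $O(1/\Theta)+o(1)$.

Summing over intervals gives, as long as $x\in K_1$,

$$x(t)-x(0)-\int_0^t\bar f(x)=O(1/\Theta)+o(1).$$

A second use of Gronwall's inequality proves the claims. For equilibria and variable $\eta$, replace the averaging estimate by $f_1-\bar f=O(\ell)$ on $K$, and choose $\ell$ small. ∎

Tracking is defined by strict inequalities on compact sets. It therefore passes from the averaged system to (A3). By Gronwall's inequality, it also survives locally uniformly small changes of a vector field.

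## Appendix B: Construction of circuits

### a. An auxiliary model

A *circuit* has finitely many *rooms* $i=0,1,\dots$, with capacities $c_i>0$ and densities $\phi_i>0$ satisfying $\sum_ic_i\phi_i=1$. It also has finitely many *nodes*, each adjacent to at most two others. A node $v$ has a supply room $i(v)$, a gate room $g(v)$, a density $u_v>0$, and parameters $\omega_v,\lambda_v>0$ and $b_v,q_v\in\mathbb R$.

Let $d_v$ be two plus the number of adjacent nodes. Put $\kappa=1-\gamma$ if $h=0$ and $\kappa=1$ otherwise. The circuit equations, with parameters $\omega,\eta>0$, are

$$d_vz_v-\sum_{v'\sim v}z_{v'}=b_v-\log\phi_{g(v)}+u_v(q_v-\kappa d_v\omega_v^2z_v),\tag{B1}$$

$$\eta\dot u_v=\lambda_v\big(\phi_{i(v)}e^{z_v/2}-u_ve^{-z_v/2}\big),\tag{B2}$$

$$c_i\dot\phi_i=\sum_{\substack{v\sim v'\\ i(v)=i\ne i(v')}}\frac{\omega_v\omega_{v'}}{\omega^2}\big(u_{v'}e^{(z_v-z_{v'})/2}-u_ve^{(z_{v'}-z_v)/2}\big).\tag{B3}$$

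Equation (B1) is a positive definite linear system for $z$. We choose the $\omega_v$ as functions of $\omega$ so that the equations have a limit as $\omega\to0$, called the *ideal circuit*. A *device* is a connected component of nodes. For frozen room densities, different devices evolve independently.

### b. Valves and pumps

**Proposition 1.** *There are an open interval $I\subset(1/2,2)$ containing $1$ and smooth functions $A_+>A_->0$ on $I$ with the following property. For any strength $a>0$, rooms $i\ne j$, and room $g$, there are devices whose mean fluxes from $i$ to $j$ in the ideal circuit are*

$$a\,\phi_g^{-1/2}(\phi_i-\phi_j)\quad\text{(valve)},\qquad a\big(A_+(\phi_0)\phi_i-A_-(\phi_0)\phi_j\big)\quad\text{(pump)}.$$

*They carry no other flux between rooms. The means are taken on a hyperbolic attracting equilibrium and periodic orbit, respectively, depending smoothly on $\phi$ for $\phi_0\in I$.*

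*Proof.* Unspecified parameters are $b_v=q_v=0$ and $\lambda_v=1$. We freeze $\phi$ and set $\eta=1$.

*Valve.* Take two adjacent nodes supplied by $i$ and $j$, both gated by $g$, with $\omega_v=\sqrt a\,\omega$. In the ideal circuit both have $z_v=-\frac12\log\phi_g$. Equation (B2) is then linear, with stable equilibrium $u_v=\phi_{i(v)}\phi_g^{-1/2}$. This gives the stated flux.

*Pump.* Take a path of nodes $1,\dots,5$, all gated by room $0$, with the following parameters. The constants $K_0,\lambda_1,\lambda_4,\lambda_5$ are chosen below.

| Node | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Supply room | $0$ | $0$ | $0$ | $i$ | $j$ |
| $\omega_v$ | $\omega$ | $\sqrt{7/(8\kappa)}$ | $\omega^2$ | $\sqrt a\,\omega$ | $\sqrt a\,\omega$ |
| $q_v=-b_v$ | $-3K_0$ | $7$ | $0$ | $0$ | $0$ |

Edges 1–2 and 2–3 do not appear in (B3), and the coefficient of edge 3–4 tends to zero. Only edge 4–5 remains.

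First let $\phi_0=1$, and put $y=K_0(u_1-1)$. Solving the ideal form of (B1) gives

$$(z_2,z_3,z_4)=(41,11,3)\,z_5,\qquad z_1=\tfrac13z_2-y,\qquad G_0z_2+y=-7+u_2(7-\tfrac72z_2),$$

where $G_0=4-\frac13-\frac{11}{41}=\frac{418}{123}$. With $\xi=\log u_2$, it follows that

$$z_2-\xi=\frac{Y(\xi)-y}{G_0+\frac72u_2},\qquad Y(\xi)=\tfrac72e^\xi(2-\xi)-7-G_0\xi.$$

Thus $(\xi,y)$ obeys a closed planar system. In it, $\dot\xi$ is a smooth positive multiple of $Y(\xi)-y$, and $\dot y/\lambda_1$ is a smooth positive multiple of $z_1-\log(1+y/K_0)$.

We use the relaxation oscillation theorem [12, Theorem 2.1]. It concerns a smooth planar slow-fast system whose critical curve is S-shaped, with two nondegenerate folds, attracting outer branches, and a repelling middle branch. Suppose that, along the singular cycle, the slow variable moves toward the folds on the outer branches, with nonzero velocity up to and including the folds. Then there is a hyperbolic attracting periodic orbit near that cycle for every sufficiently small time-scale ratio.

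Here $Y''=-\frac72\xi e^\xi$, so $Y'$ increases to its maximum $Y'(0)=\frac{25}{246}$ and then decreases. Since $Y'(\pm1)<0$, there are exactly two folds, both nondegenerate, one on each side of $0$. The outer branches attract, the middle branch repels, and $Y\to\mp\infty$ as $\xi\to\pm\infty$.

On the critical curve, $\dot y$ has the sign of

$$\tfrac13\xi-Y(\xi)-\log\big(1+Y(\xi)/K_0\big).$$

We have $Y(0)=0$ and $Y(\xi)/\xi\le\frac{25}{246}<\frac13$. For large $K_0$, this expression therefore has the sign of $\xi$ throughout the range of the singular cycle, and $u_1>0$ there. So $y$ increases toward the fold on the right branch and decreases toward the fold on the left branch. The theorem applies, and we fix a small $\lambda_1$. On the resulting orbit $z_2$ is nonconstant, since otherwise (B2) would make $u_2$, and hence $y$, constant.

The variables $u_3,u_4,u_5$ do not affect $z$. They solve stable scalar linear equations with periodic coefficients, so the whole device has a hyperbolic attracting periodic orbit. On it, $u_4=\phi_ip_4$ and $u_5=\phi_jp_5$, where $p_4,p_5>0$ do not depend on $\phi_i,\phi_j$. Writing $\langle\cdot\rangle$ for the time average, the mean flux has the stated form with

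$$A_+=\langle p_4e^{-z_5}\rangle,\qquad A_-=\langle p_5e^{z_5}\rangle.$$

Let $\mathcal M(\theta)=\langle e^{\theta z_5/2}\rangle$. By (B2), $p_4\to e^{3z_5}$ uniformly as $\lambda_4\to\infty$, and $p_5\to\mathcal M(1)/\mathcal M(-1)$ uniformly as $\lambda_5\to0$. Hence

$$\frac{A_+}{A_-}\longrightarrow\frac{\mathcal M(4)/\mathcal M(2)}{\mathcal M(1)/\mathcal M(-1)}>1,$$

because $\log\mathcal M$ is strictly convex. Fix $\lambda_4,\lambda_5$ so that $A_+>A_-$. The hyperbolic orbit and this inequality persist for $\phi_0$ near $1$. ∎

### c. Approximation of the prescribed flow

Set $c_0=\epsilon/4$ and $c_i=m_i^{\rm opt}$ for $1\le i\le k$. The allocation of a circuit is the normalization of $(c_i\phi_i)_{i=1}^k$. We work in the domain

$$\phi_0\in I,\qquad \sum_{i=1}^kc_i\phi_i>1-\epsilon/2.\tag{B4}$$

**Proposition 2.** *There is a connected finite network of valves and pumps, on rooms $0,\dots,k$ and some additional rooms, whose mean-flux dynamics $\epsilon$-tracks the prescribed flow within (B4).*

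*Proof.* We use $(\phi_i)_{i\ne0}$ as coordinates, with $\phi_0$ determined by mass conservation. Adding rooms of capacity $\eta'$ then changes $\phi_0$ by $O(\eta')$ on compact sets. This is an admissible error in Lemma 2, and it preserves (B4) for small $\eta'$.

*Step 1: polynomial fluxes.* On rooms $0,\dots,k$, the system $\dot m=X(m)$, $\dot\phi_0=1-\phi_0$ tracks the flow. Its tracking set is $C_0$ times a compact interval in $I$ around $1$. The ratios $x_l=\phi_l/\phi_0$, $1\le l\le k$, are global coordinates. By the Weierstrass theorem, tracking also holds for a system

$$c_i\dot\phi_i=\phi_0^{1/2}P_i(x),\qquad 1\le i\le k,\tag{B5}$$

with nonzero polynomials $P_i$.

*Step 2: one-way channels.* A *channel* from $i$ to $j$ with gate $g$ and strength $a$ carries the flux $a\phi_i\phi_g^{-1/2}$. We obtain (B5) from channels.

Given $i\le k$ and an existing room $g$, add a room $g'$ of capacity $\eta'$. Join it by a unit channel $i\to g'$ gated by $g$ and a unit channel $g'\to i$ gated by $g'$. Then

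$$\eta'\dot\phi_{g'}=\phi_i\phi_g^{-1/2}-\phi_{g'}^{1/2}.$$

At equilibrium, $\phi_{g'}=\phi_i^2/\phi_g$ and the net flux vanishes. Two such operations, using rooms $0$ and $l$ in either order, multiply $\phi_g$ by $x_l^{\pm2}$. Starting from $g=0$, we obtain a room of equilibrium density $\phi_0x^{-2\mathbf j}$ for any $\mathbf j\in\mathbb Z^k$. The Jacobian of the added rooms is triangular with negative diagonal.

A channel $0\to i$ with this gate carries $a\phi_0^{1/2}x^{\mathbf j}$. A channel $i\to0$ with the gate for $\mathbf j-\mathbf e_i$ carries the same amount. Thus every monomial in (B5) is available with either sign. By Lemma 2, a network of channels tracks the flow for some fixed $\eta'>0$.

*Step 3: valves and pumps.* Replace each channel $i\to j$ by a chain through $M$ new rooms. The first link is a valve with the channel's gate and strength. The other $M$ links are pumps of strength $M$, directed toward $j$.

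With the old rooms frozen, the chain is a linear compartmental system that leaks at both ends. It therefore has a positive, hyperbolic attracting equilibrium. Let $\psi_1,\dots,\psi_M$ be its densities, and put $\psi_{M+1}=\phi_j$, $a'=a\phi_g^{-1/2}$, and $\theta=A_-/A_+<1$. The equilibrium flux $f$ satisfies $\phi_i-\psi_1=f/a'$ and $\psi_l-\theta\psi_{l+1}=f/(MA_+)$. Hence

$$f=\frac{\phi_i-\theta^M\phi_j}{1/a'+(1-\theta^M)/(M(A_+-A_-))}\longrightarrow a\phi_i\phi_g^{-1/2}$$

locally uniformly as $M\to\infty$. Fix $M$ large enough to preserve tracking. Then give the new rooms a sufficiently small common capacity and apply Lemma 2. ∎

## Appendix C: Realization of circuits by environments

### a. Graph and reward

Fix the circuit of Proposition 2, a value $\omega>0$, and an integer $J>2/((1-\gamma)\epsilon)$. Put

$$W=\log(1/D'),\qquad H=\tfrac12\log W.$$

Asymptotic notation now refers to $D'\to0$. We build the graph together with a reference *level* $\bar U_s$ at each vertex.

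1. Each node $v$ is a vertex of level $2\log\omega_v$, and the edges between nodes are retained. Join $v$ to a new *port* of level $H+2\log(\omega_vd_v\lambda_v)$, assigned to room $i(v)$.

2. Join each node $v$ to a new *sink* $e$. Join $e$ to a new port of level $H$, assigned to room $g(e):=g(v)$. Choose $\bar U_e$ so that $(L\bar U)_v=-b_v$. Then $\bar U_e=-H+O(1)$ and $Q_e:=-(L\bar U)_e=3H+O(1)$.

3. For a room $i$ with $J_i$ ports, add a path with successive levels
$$W+\log c_i,\ \ \tfrac{J-1}{J}W,\ \dots,\ \tfrac1JW,\ \ (J_i+2)H,\ (J_i+1)H,\ \dots,\ 3H.$$
Call its first vertex $o_i$. Join its last $J_i$ vertices to one of these ports each.

The graph is connected, has maximum degree at most four, and does not depend on $D'$. We call ports and path vertices *pinned*.

Every vertex $s$ other than the $o_i$ has a *parent* $s^+$, its highest neighbor. The parent is pinned, and its level exceeds those of $s$ and of all other neighbors of $s$ by at least $H-O(1)$. A vertex belongs to room $i$ if its chain of parents ends at $o_i$.

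Define the reward by $\mathsf B[\bar U]-\bar U=\sigma$, where

$$\sigma_s=0\ \ (s\text{ pinned}),\qquad \sigma_v=\frac{q_v}{d_v\omega_v^2},\qquad \sigma_e=-\frac{Q_e}{2e^{\bar U_e}}.\tag{C1}$$

Adding a constant makes $r$ nonnegative. This shifts $U$ and $U^*=2\gamma Z^*$ equally and leaves the motion unchanged, so we omit it.

Write $U=\bar U+z$ and $n_s=e^{\bar U_s}u_s$. With the transition probabilities $\bar\pi(s'|s)\propto p(s'|s)e^{\bar U_{s'}/2}$, Eq. (A2) reads

$$F_s=(L\bar U)_s+(Lz)_s+d_se^{\bar U_s}u_s\big(\mathcal N_s(z)-\sigma_s\big)=0,\tag{C2}$$

$$\mathcal N_s(z)=z_s-2\gamma\log\sum_{s'}\bar\pi(s'|s)e^{z_{s'}/2}.$$

For pinned $s$, the distribution $\bar\pi(\cdot|s)$ gives weight $1-o(1)$ to pinned vertices. For a node, it concentrates on the port if $h>0$ and on the node itself if $h=0$.

### b. Reduction to the circuit equations

Define

$$\phi_i=\frac{1}{c_ie^W}\sum_{s\in\text{room }i}d_sn_s,\qquad x_e=Q_e(1-u_e),$$

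and put $w_s=u_s-\phi_i$ for pinned $s$ in room $i$. Then $\sum_ic_i\phi_i=1$. The variables $\phi$, $u=(u_v)$, $x$, and the $w_s$ other than the $w_{o_i}$ are affine coordinates for $n$.

Let $K$ be a compact set of circuit states. The following estimates are uniform when $(\phi,u)\in K$, $x$ is bounded, and the $w$-coordinates are at most $\frac12\min_{K,i}\phi_i$ in absolute value. In this region, $u_e=1+o(1)$ and $w_{o_i}=o(1)$.

Let $\hat z$ vanish on pinned vertices and solve

$$(L\hat z)_v=b_v+u_v(q_v-\kappa d_v\omega_v^2\hat z_v),\qquad (L\hat z)_e=x_e.\tag{C3}$$

This linear system is symmetric, positive definite, and independent of $D'$.

**Lemma 3.** *The solution of (C2) is $z=\hat z+o(1)$.*

*Proof.* Choose $0<\theta<\min_{K,v}(1-\gamma)d_v\omega_v^2u_v$. Let $\chi$ equal $1+\theta$ at sinks and $1$ elsewhere. For fixed $a\ne0$, evaluate $F$ at $z=\hat z+a\chi$.

At a pinned vertex, $\mathcal N_s=(1-\gamma)a+o(1)$. The Laplacian terms are $O(H)$ at ports and $O(e^{2H})$ on the paths. In both cases they are $o(e^{\bar U_s})$, so $F_s$ has the sign of $a$ for small $D'$.

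At a node, $\mathcal N_v=\kappa\hat z_v+(1-\gamma)a+o(1)$. Thus (C3) gives

$$F_v=a\big((1-\gamma)d_v\omega_v^2u_v-\theta\big)+o(1),\qquad F_e=2\theta a+o(1).$$

These also have the sign of $a$. Lemma 1 gives $|z-\hat z|\le|a|\chi$ for small $D'$, and $a$ was arbitrary. ∎

**Proposition 3.** *Given $K$ and $\delta>0$, for every small $D'$ there is a compact set $\Omega$ of positive states, projecting onto $K$, with the following properties.*

*(a) A solution starting in $\Omega$ lies in $\operatorname{int}\Omega$ at positive times, as long as $(\phi,u)$ remains in $\operatorname{int}K$.*

*(b) On $\Omega$, in the time $\tau=\omega^2e^{-W}t$, the variables $(\phi,u)$ satisfy the circuit equations with $\eta=\omega^2e^{-W-H/2}$, up to errors at most $\delta$ in $\dot\phi$ and $\eta\dot u$.*

*Proof.* In (A1), each edge at $s$ other than the parent edge has relative weight $O(e^{-H/2})$. By Lemma 3, every $s$ other than the $o_i$ satisfies

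$$\dot u_s=\nu_s\big(u_{s^+}e^{\hat z_s/2}-u_se^{-\hat z_s/2}+o(1)\big),\qquad \nu_s=\frac{e^{(\bar U_{s^+}-\bar U_s)/2}}{d_s}.\tag{C4}$$

All $\nu_s$ tend to infinity. At nodes $\nu_v=\lambda_ve^{H/2}$, and at sinks $\nu_e$ is of order $e^H$.

An edge between different rooms joins either two nodes or a node and its sink. The latter carries flux $O(e^{-H/2})$. Summing (A1) over a room therefore gives (B3) in the time $\tau$, with $\hat z$ in place of $z$ and an $o(1)$ error. In particular, $d\phi/dt=O(e^{-W})$.

Put $\zeta_e=\hat z_e+\log\phi_{g(e)}$. By (C3), $\zeta$ is affine in $x$. Its Jacobian $\mathsf G(u)$ is a principal submatrix of the inverse of a positive definite matrix, so it is positive definite. The function $V=\frac12\zeta^\top\mathsf G^{-1}\zeta$ satisfies $\nabla_xV=\zeta$.

Let $j_s$ be the number of parent steps from $s$ to its $o_i$. Define $\Omega$ by

$$(\phi,u)\in K,\qquad |w_s|\le j_s\ell_1\ \ (s\text{ pinned},\ j_s\ge1),\qquad V\le\ell_2.$$

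When $\zeta=0$, the node equations (C3) are exactly (B1). Thus (b) holds if $\ell_1,\ell_2$, and then $D'$, are small.

For pinned $s$, Eq. (C4) gives $\dot w_s=\nu_s(w_{s^+}-w_s+o(1))$. Since $|w_{s^+}|\le(j_s-1)\ell_1+o(1)$, this points strictly inward when $|w_s|=j_s\ell_1$.

At a sink, Eq. (C4) gives

$$\dot x_e=-Q_e\nu_e\Big(2\sqrt{\phi_{g(e)}}\,\sinh(\zeta_e/2)+O(\ell_1)+o(1)\Big).$$

Changes of $(\phi,u)$ contribute $O(e^{H/2})$ to $\dot V$. Therefore, for some $c>0$,

$$\dot V\le He^H\Big(-c|\zeta|^2+\big(O(\ell_1)+o(1)\big)|\zeta|\Big)+O(e^{H/2}).$$

This is negative on $V=\ell_2$ if we fix $\ell_2$ first, then take $\ell_1$ small, and finally take $D'$ small. This proves (a). ∎

### c. Proof of Theorem 1

*Tracking.* By Propositions 1 and 2, Lemma 2 applies to the ideal circuit, with one block per device. It supplies $C'$, $K$, and $\delta$, with $K$ inside (B4). Fix $\omega$ so that the circuit equations differ from the ideal ones by at most $\delta/2$ on $K$. Apply Proposition 3 with $\delta/2$, and set

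$$C=\Omega\cap\{(\phi,u)\in C'\}.$$

For small $D'$, Lemma 2 and Proposition 3 show that solutions from $C$ stay in $\Omega$ and return to $\operatorname{int}C$ after each window. Since $\mu(o_i)=c_i\phi_i+o(1)$, we obtain (i). The bound on the mass at the targets follows from (B4).

*Accuracy.* The difference $z^*=U^*-\bar U$ solves $\mathcal N(z^*)=\sigma$. Evaluating at its extrema gives $\min\sigma\le(1-\gamma)z^*\le\max\sigma$. By (C1),

$$-O(He^H)\le z^*\le O(1).$$

Since $He^H=o(W)$ and $z=O(1)$ on $\Omega$, we have $\|U-U^*\|_\infty=o(W)$ and $\operatorname{osc}U^*=(1+o(1))W$.

Let $z_-$ and $z_+$ be the minimum and maximum of $z^*$ over pinned vertices. At these vertices $\mathcal N_s(z^*)=0$, so

$$e^{z_-/(2\gamma)}\ge(1-o(1))e^{z_-/2},\qquad e^{z_+/(2\gamma)}\le e^{z_+/2}+o(1).$$

Because $\gamma<1$, both $z_\pm$ tend to zero. With Lemma 3, this gives $U-U^*=o(1)$ on pinned vertices. The other vertices have total mass $O(e^{-W})$ and contribute $o(W^2e^{-W})$ to the mean squared error. This proves (ii).

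Under $Z^*$, the stationary distribution is proportional to $d_se^{U_s^*}$. This equals $c_ie^W(1+o(1))$ at $o_i$, which proves (iii).

*Contrast.* Adjacent levels differ by at most $W/J+O(H)$. Thus (C1) gives

$$|2\gamma\beta r(s)-(1-\gamma)\bar U_s|\le W/J+o(W).$$

By the choice of $J$, we have $\Lambda\le(1+\epsilon)W$ for small $D'$. Hence $(1-\epsilon)\Lambda\le W$, which is (iv). ∎

### d. Proof of Corollary 1

Take $k=3$ and a field with a hyperbolic attracting periodic orbit. Let $T$ be its period and $C_0$ a thin trapping annulus. For small $\epsilon$, the allocation in Theorem 1 varies by a fixed positive amount in every window.

The solutions from $C$ remain in a compact set of positive distributions. At least two targets have mass bounded below independently of $D'$, so $\mu_t(s)<1-4D'$ for small $D'$. The confinement hypothesis therefore holds. Decreasing $\varepsilon^p$ meets the motility hypothesis without changing the trajectories. If $h=\varepsilon^p\Delta t$ is required, start from the example for $h=0$. Tracking and confinement persist for all small $h$, with a common confinement constant.

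Finally, take $\alpha_t=(t+t_0)^{-2/3}$ and $\rho_t=(t+t_0)^{-1}$. Interpolate (2) linearly in the time $\sum\rho_t\Delta t$. The result solves (A3) with $x=\mu$, $y=Z$, $\eta=\rho_t/\alpha_t$, and errors $O(\alpha_t)$ on compact sets. By Lemmas 1 and 2, for large $t_0$ it tracks the flow in every window, from every initial state in $C'$. It therefore does not converge. ∎

## Appendix D: Convergence under weak diffusion

The exponent in Theorem 2 requires an estimate that does not deteriorate with the mixing time of the agents. We compare the masses of sets with a concave curve, in the spirit of Lovász and Simonovits [13].

**Lemma 4.** *Let $\pi_s>0$, and suppose that*

$$\pi_s\dot\psi_s=\sum_{s'\sim s}c_{ss'}(t)(\chi_{s'}-\chi_s).$$

*Assume that $c$ and $\chi$ are continuous, that $c_{ss'}=c_{s's}\ge c_{\min}>0$, and that $\|\chi-\psi\|_\infty\le a$ for a constant $a>0$. Then the $\pi$-weighted mean $\bar\psi$ is constant, and*

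$$\limsup_{t\to\infty}\|\psi-\bar\psi\|_\infty\le C_1a,\qquad C_1=3\cdot2^{|\mathcal S|}.$$

*Proof.* Symmetry makes $\bar\psi$ constant. Let $\Upsilon$ be the concave piecewise linear function on $[0,\pi(\mathcal S)]$ that vanishes at both ends and whose slope drops by one at each distinct value $\pi(A)$, $\emptyset\ne A\ne\mathcal S$. Its slopes are at most $2^{|\mathcal S|}$ in absolute value. Put

$$\Psi(A)=\sum_{s\in A}\pi_s(\psi_s-\bar\psi),\qquad \theta=\max_{\emptyset\ne A\ne\mathcal S}\frac{\Psi(A)}{\Upsilon(\pi(A))}\ge0.$$

Let $A$ attain the maximum, and take $s\in A$ and $s'\notin A$. Comparing $A$ with $A\setminus\{s\}$ and $A\cup\{s'\}$ gives, by concavity,

$$\psi_s-\bar\psi\ge\theta\,\Upsilon'_-(\pi(A)),\qquad \psi_{s'}-\bar\psi\le\theta\,\Upsilon'_+(\pi(A)).$$

Hence $\psi_s-\psi_{s'}\ge\theta$. If $\theta\ge3a$, connectivity gives $\dot\Psi(A)\le-c_{\min}a$ for every maximizing $A$. So $\theta$ decreases at a uniform rate while it exceeds $3a$, and $\limsup\theta\le3a$. Singletons and their complements give $\|\psi-\bar\psi\|_\infty\le2^{|\mathcal S|}\theta$. ∎

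*Proof of Theorem 2.* If $\Lambda=0$, the cue is constant and the claim is immediate. Otherwise, since $h=0$, we have $U^*=2\gamma\beta r/(1-\gamma)$, and we may shift $r$ so that $0\le U^*\le\Lambda$. Comparison with constants in Lemma 1 gives $0\le U\le\Lambda$. The hopping rates are thus bounded, and solutions remain positive for all time. Equation (A2) becomes

$$(LU)_s=(1-\gamma)d_sn_s(U_s^*-U_s),\tag{D1}$$

so $n_s|U_s-U_s^*|\le a:=\Lambda/(1-\gamma)$.

Apply Lemma 4 to (A1) with

$$\psi_s=n_se^{-U_s^*},\qquad \chi_s=n_se^{-U_s},\qquad \pi_s=d_se^{U_s^*},\qquad c_{ss'}=e^{(U_s+U_{s'})/2}.$$

Here $\|\chi-\psi\|_\infty\le a$ and $\bar\psi\ge e^{-\Lambda}/(2|\mathcal E|D')$. By (4),

$$\theta_0:=\frac{2a}{\bar\psi}\le\frac{4|\mathcal E|D'\Lambda e^\Lambda}{1-\gamma},\qquad C_1\theta_0\le\frac3{64}.$$

Consequently, every solution eventually satisfies $\bar\psi/2\le\psi_s\le3\bar\psi/2$.

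An equilibrium $(\tilde n,\tilde U)$ exists by Brouwer's theorem. Indeed, the map sending $U$ to the cue generated by the stationary density $n\propto e^U$ is a continuous self-map of $[0,\Lambda]^{\mathcal S}$. The preceding bounds apply to this equilibrium. Thus $\tilde n_s\ge\bar\psi/2$ and $\|\tilde U-U^*\|_\infty\le\theta_0$, which is the stated error bound.

For any positive solution, put $u=n/\tilde n$ and $z=U-\tilde U$. Eventually $1/3\le u_s\le3$. Subtracting the two instances of (D1) gives

$$(Lz)_s+(1-\gamma)d_sn_sz_s=(1-\gamma)d_s(n_s-\tilde n_s)(U_s^*-\tilde U_s).$$

Evaluating at the extrema of $z$ yields $\|z\|_\infty\le3\theta_0\|u-1\|_\infty\le1$. Therefore

$$\|ue^{-z}-u\|_\infty\le18\theta_0\|u-1\|_\infty.$$

By detailed balance, $\tilde n_se^{-\tilde U_s}$ is independent of $s$. So Lemma 4 applies again at late times, with $\psi=u$, $\chi=ue^{-z}$, $\pi_s=d_s\tilde n_s$, and $\bar\psi=1$. For $\ell=\limsup\|u-1\|_\infty$, it gives $\ell\le18C_1\theta_0\ell\le\frac{27}{32}\ell$. Hence $\ell=0$. ∎
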